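# Covering a Grammar with Few Characteristic Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A characteristic example of a context-free grammar is a string with a derivation that uses every rule. Sakamoto showed that a grammar with $n$ rules is the union of at most $n$ sub-grammars that have characteristic examples. This paper studies the least possible number $\kappa$ of such sub-grammars. We compare it with the value $\kappa^*$ of a linear program and prove that $\kappa^*\le\kappa\le\kappa^*(2\ln(1+2n/\kappa^*)+3)$. The upper bound is optimal up to a constant factor, and a deterministic polynomial-time algorithm attains it. We then prove that, for some $c>0$, it is NP-hard to distinguish $\kappa=1$ from $\kappa\ge 1+c\ln n$, even for parenthesis grammars. Hence the best approximation ratio achievable in polynomial time is $\Theta(\log n)$, unless P = NP.

## 1 Introduction

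In several models of language learning, a teacher begins by giving strings that exercise every part of the target. Angluin [Ang81] used such samples for finite automata, and similar samples have been used for simple deterministic languages [TTW00] and tree languages [BM07]. In the model of Sakamoto [Sak95], the teacher divides the target grammar into *complete* sub-grammars, in each of which a single derivation uses all the rules. The strings so derived are the *characteristic examples*. Sakamoto showed that $n$ examples suffice for a grammar with $n$ rules, and that completeness is decidable. His bound on membership queries is quadratic in the number of examples.

In this paper, we ask how many examples the teacher needs, and whether the teacher can find nearly that few efficiently. We denote the minimum for a grammar $G$ by $\kappa(G)$.

The closest earlier work is on testing. Purdom [Pur72] gave a procedure that produces a small set of sentences using all rules, without an approximation guarantee. Later work selects such sets from a given test suite [HP08], or covers the nonterminals by biased random generation [DHK13]. For finite automata, the minimum is found by network flow [NH79]. For general grammars, we know of no earlier approximation or inapproximability theorem for $\kappa$. The nearest general tool is the rounding of dynamic programs by Bamas, Li and Rohwedder [BLR25]. For related covering problems with solutions of polynomial size, it gives ratio $n^{\varepsilon}$ in polynomial time and a polylogarithmic ratio in quasi-polynomial time.

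Our problem resembles set cover, but neither of the usual arguments applies directly. The greedy algorithm needs the best of exponentially many derivation trees. In the other direction, if a rule stands for the choice of a set, then that rule must itself be covered, so every set is chosen.

In Section 3, we define a linear relaxation $\kappa^*$ and construct grammars with $\kappa=\Omega(\kappa^*\ln(1+n/\kappa^*))$. In Section 4, we present a rounding algorithm. In Section 5, we prove that it meets this bound on every context-free grammar. The difficulty is that a rounding error is copied and passed down through as many as $n$ levels. We control the accumulated error by an entropy argument. In Section 6, we prove that a logarithmic ratio is unavoidable even when one example suffices. In particular, Sakamoto's decision problem is NP-complete.

## 2 Preliminaries

Let $G=(N,\Sigma,P,S)$ be a context-free grammar, and let $n=|P|$. Its size $\|G\|$ is $|N|+|\Sigma|+|P|$ plus the total length of the right sides. We assume that no nonterminal is useless, that is, each occurs in the derivation of some terminal string. We allow distinct rules to have the same left and right sides. $P_A$ denotes the set of rules with left side $A$, and $a(r,B)$ denotes the number of occurrences of $B$ in the right side of $r$.

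A *partial tree* is defined like a derivation tree, except that its leaves may be nonterminals. The root is labeled $S$ unless stated otherwise. Every partial tree can be completed to a derivation tree. The *count vector* of a derivation tree records how often each rule is used. Inequalities between vectors in $\mathbb R^P$ are coordinatewise, and $\mathbf 1_r$ is the unit vector of $r$.

The *graph* of $G$ has an edge from $A$ to $B$ if $a(r,B)>0$ for some $r\in P_A$. Its strongly connected components are the *components* of $G$. The grammar is *acyclic* if its graph is acyclic, and *two-choice* if $|P_A|\le 2$ for all $A$.

A *parenthesis grammar* [McN67] has only rules $A\to(w)$, where $w$ contains no parenthesis. It is *backwards-deterministic* if its right sides are distinct. It is *reduced* if, for any two distinct nonterminals, some context gives a sentential form with exactly one of them.

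We use the polynomial-time solvability of linear programs. We also use Hoeffding's lemma [Hoe63]: if a random variable $\delta$ has mean $0$ and lies in an interval of length $1$, then $\mathbb E\exp(s\delta)\le\exp(s^2/8)$ for all real $s$. One further result is quoted in Section 6.2.

## 3 Number of Characteristic Examples

### 3.1 Definitions and proposition

**Definition 1** A *cover* of $G$ is a family of partial trees in which every rule of $G$ is used. The least number of trees in a cover is $\kappa(G)$.

If we complete the trees of a cover, then the rules of each tree form a complete sub-grammar, and its yield is a characteristic example. Conversely, complete sub-grammars with union $G$ give a cover. Thus $\kappa(G)$ is the least number of characteristic examples, and $G$ is complete if and only if $\kappa(G)=1$. We allow partial trees because even the shortest string of $L(G)$ may be exponentially long.

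**Definition 2** A vector $x\in\mathbb R^P$ is *balanced with value $k$* if, for every $A\in N$,

$$\sum_{r\in P_A}x(r)-\sum_{r\in P}a(r,A)\,x(r)=\begin{cases}k&\text{if }A=S,\\0&\text{otherwise.}\end{cases}\tag{1}$$

A *flow* is a nonnegative balanced vector. We denote by $\kappa^*(G)$ the least real $k\ge1$ for which there is a flow $x\ge 1$ of value $k$.

These are the usual equations for Parikh images of derivations (see [Esp97]). The count vector of a derivation tree is a flow of value $1$. Hence $\kappa^*(G)\le\kappa(G)\le n$.

**Example 1** Consider the rules $S\to XXX$, $X\to YY\mid ZZ$, $Y\to a\mid b\mid c$ and $Z\to d\mid e\mid f$. Giving $3/2$ to each rule of $X$ and $1$ to every other rule shows that $\kappa^*=1$. In a single tree, one of $Y$ and $Z$ occurs at most twice. Hence the grammar is not complete.

The next proposition transfers lower bounds to the grammars of Sakamoto's model, and makes them independent of the grammar chosen for the language. Let $\hat G$ be obtained from $G$ by replacing each rule $r:A\to w$ with $A\to(t_rw')$. Here $t_r$ is a new terminal, and $w'$ is $w$ with its terminals erased.

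**Proposition 1** $\hat G$ is a reduced backwards-deterministic parenthesis grammar with the same $n$, $\kappa$ and $\kappa^*$ as $G$. Every context-free grammar $G'$ with $L(G')=L(\hat G)$ satisfies $\kappa(G')\ge\kappa(G)$.

**Proof.** Trees and flows of $G$ correspond to those of $\hat G$, and the right sides of $\hat G$ are distinct. Let $A\ne B$ be nonterminals, where we may assume $A\neq S$. Take an occurrence of $A$ in a sentential form. The innermost pair of parentheses around it begins with a letter $t_r$, and $r$ determines which nonterminal can stand in that position. So $B$ cannot replace $A$, and $\hat G$ is reduced.

The yields of a completed cover of $G'$ contain every letter $t_r$. Their derivation trees in $\hat G$ therefore form a cover of $\hat G$. □

### 3.2 Gap of the relaxation

**Theorem 1** For all integers $k,J\ge1$, there is a grammar $G$ with $n\le 24^Jk$ rules such that $\kappa^*(G)=k$ and $\kappa(G)\ge kJ$. In particular, $\kappa(G)\ge\kappa^*(G)\log_{24}(n/\kappa^*(G))$.

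**Proof.** We construct grammars $H_j$ with $\kappa^*(H_j)=1$ and $\kappa(H_j)\ge j$. Let $H_1$ have the single rule $S\to\varepsilon$. Let $p=p_j$ be the least power of two that does not divide $j$. The grammar $H_{j+1}$ consists of $p(p+1)$ disjoint copies of $H_j$, with start symbols $S_{i,l}$, and the rules

$$S\to X^{p+1},\qquad X\to Z_i^{\,p},\qquad Z_i\to S_{i,l}\qquad(1\le i\le p,\ 1\le l\le p+1).$$

Give $(p+1)/p$ to each rule of $X$ and $1$ to the other new rules. With the flows of the copies, this shows that $\kappa^*(H_{j+1})=1$.

In $j$ derivation trees, $X$ occurs $(p+1)j$ times. This number is not divisible by $p$, so some rule of $X$ is used fewer than $(p+1)j/p$ times. The corresponding $Z_i$ occurs fewer than $(p+1)j$ times, and hence some $S_{i,l}$ occurs fewer than $j$ times. That copy of $H_j$ is not covered. Thus $\kappa(H_{j+1})\ge j+1$.

The number $n_j$ of rules of $H_j$ satisfies $n_{j+1}=1+p+p(p+1)(n_j+1)$, and so $n_{j+1}+2\le\frac32p_j^2(n_j+2)$. The exponent of $2$ in $(J-1)!$ is at most $J-1$, so $\prod_{j<J}p_j\le4^{J-1}$. Hence $n_J+2\le3\cdot24^{J-1}$.

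Finally, let $G$ consist of $k$ disjoint copies of $H_J$, with start symbols $S_1,\dots,S_k$, and the rules $S\to S_1\mid\dots\mid S_k$. Each tree enters only one copy, and the claims follow. □

## 4 Covering Algorithm

The algorithm first computes a flow of value $\kappa^*(G)$ and transfers it to an acyclic two-choice grammar. A procedure $\mathcal R$ then turns it into an integral flow of somewhat larger value. The integral flow is converted into a cover of $G$.

### 4.1 Removal of recursion

**Lemma 1** From $G$, one can construct in polynomial time an acyclic two-choice grammar $G^\circ$ with at most $2n$ rules that has the following properties.

(a) A flow $x\ge1$ of $G$ of value $k\ge1$ gives, in polynomial time, a flow $x^\circ\ge1$ of $G^\circ$ of value $k$. It is integral if $x$ is integral.

(b) An integral flow $y\ge1$ of $G^\circ$ of value $K$, written in binary, gives in polynomial time a cover of $G$ by at most $K$ partial trees.

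**Proof.** Call a rule *recursive* if its right side contains a nonterminal from the component of its left side. Mark one such occurrence in each recursive rule. Call a nonterminal *free* if it is reachable, possibly by the empty path, from an unmarked occurrence in the right side of a recursive rule. Everything reachable from a free nonterminal is free, so we may speak of free components.

If $S$ is free, let $G^\circ$ have the single rule $S\to\varepsilon$. Then (a) is clear. For (b), start from the one-node tree and go to the last step below.

Otherwise, let $G'$ have the non-free components as nonterminals, with the component of $S$ as start symbol. Each non-recursive rule $A\to w$ of a non-free component $C$ gives a rule of $C$. Its right side is obtained from $w$ by erasing terminals and free nonterminals and replacing the other nonterminals by their components.

The grammar $G'$ is acyclic. Every component has a non-recursive rule, and a path from $S$ to a non-free nonterminal changes components only by non-recursive rules. Hence $G'$ has no useless nonterminal. We obtain $G^\circ$ by replacing each list $C\to w_1\mid\dots\mid w_j$ with $j\ge3$ by

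$$C\to w_1\mid C_2,\quad C_2\to w_2\mid C_3,\quad\dots,\quad C_{j-1}\to w_{j-1}\mid w_j.$$

Flows $\ge 1$ of $G'$ and $G^\circ$ correspond, since each added rule carries the sum of the later alternatives. It therefore suffices to prove (a) and (b) for $G'$.

For (a), add the equations (1) over a non-free component $C$. A rule whose right side contains a member of $C$ is either a non-recursive rule of a non-free component or a recursive rule of $C$. Each recursive rule of $C$ has exactly one occurrence from $C$ on its right side, so it cancels from the sum. What remains is equation (1) of $G'$ for the restriction of $x$.

For (b), take a node $(r,i)$ for each rule $r$ of $G'$ and each $1\le i\le y(r)$. The *slots* of a nonterminal $C$ are its occurrences in the right sides of these nodes. The start symbol instead has $K$ root slots. By (1), $C$ has as many slots as there are nodes with left side $C$. Match the slots and the nodes in lexicographic order. Since $G'$ is acyclic, this defines $K$ derivation trees, and the parent of any node can be computed by arithmetic on $y$. Keep only the nodes $(r,1)$ and their ancestors. They form a cover of $G'$ with at most $n|N|$ internal nodes.

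Lift these trees to $G$, starting at the roots. A node labeled $C$ corresponds to a leaf labeled by some $B\in C$. If the node uses the rule obtained from $A\to w$, expand this leaf along a shortest path from $B$ to $A$, and apply $A\to w$. Now all non-recursive rules of non-free components are used.

In the last step, we visit the components in topological order. When we reach $C$, all rules of earlier components are used, so some node has a label $B\in C$. For each recursive rule $r$ of $C$, there is a derivation $B\Rightarrow^*\alpha B\beta$ of at most $2|N|$ steps that passes through the marked occurrence of $r$. Splice it in at that node. No rule already used is lost.

If $C$ is free, it is reachable from an unmarked occurrence in a recursive rule $r'$ of $C$ or of an earlier component. Each further splice for $r'$ creates a new leaf at that occurrence. From this leaf we can reach and apply any rule of $C$. Thus all rules of $C$ become used, and the number of trees does not change. □

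### 4.2 Procedure $\mathcal R$ for flows

From here through Lemma 5, $G$ is an acyclic two-choice grammar with at most $m$ rules, and $x\ge1$ is a rational flow of value $k$, where $1\le k\le m$. Put

$$\theta=\ln(1+m/k).$$

Order the nonterminals as $A_1=S,A_2,\dots,A_{|N|}$ so that all edges go forward.

Let $x_A=\sum_{r\in P_A}x(r)$, and let $p_r=x(r)/x_A$ for $r\in P_A$. In a *random tree*, each node labeled $A$ independently chooses $r\in P_A$ with probability $p_r$. Let $u_A$ be the expected count vector of a random tree with root $A$. Let $u_r$ be the same expectation given that the root uses $r$. Then

$$u_r=\mathbf 1_r+\sum_Ba(r,B)\,u_B,\qquad u_A=\sum_{r\in P_A}p_r\,u_r .$$

**Definition 3** If $A$ has two rules $r$ and $r'$, in a fixed order, let $d_A=u_r-u_{r'}$. Otherwise let $d_A=0$. For $v\in P$, let

$$h(v)=\frac1{x(v)}\sum_{A\in N}d_A(v)^2 .$$

The vector $d_A$ is balanced with value $0$, since it is a difference of averages of count vectors of trees with root $A$. It vanishes on the rules of nonterminals before $A$. If $A$ has two rules, then $d_A(r)=1$ and $d_A(r')=-1$. We can therefore round the rules of $A$ by adding a multiple of $d_A$. The vector $h$ measures the total effect of these changes on each rule.

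For $v\in P$, let $T_v$ be the count vector of a derivation tree that uses $v$ as often as possible, and put $M(v)=T_v(v)\ge 1$. These vectors are computed by dynamic programming.

The procedure is given in Table 1. It rounds and then repairs, as in the alteration method [Sri01]. Its choices are guided by the following pessimistic estimator [Rag88], in which $\eta$ is fixed by the procedure:

$$\Psi_j(y)=\sum_{v:\,h(v)>0}\exp\Big(-\eta(v)y(v)+\frac{\eta(v)^2}{8}\sum_{i>j}d_{A_i}(v)^2\Big).$$

```
Procedure R
Input:  a flow x ≥ 1 of value k
Output: an integral flow ≥ 1
begin
  choose an integer K with 2kθ ≤ K ≤ 2kθ + 2;  t := K/(2k);
  find a flow z ≥ h of value 4K by linear programming;
  y := t·x + z/8;
  foreach v with h(v) > 0 do η(v) := 4y(v)/(x(v)h(v));
  for j := 1 to |N| do                            /* Rounding */
    if A_j has two rules r, r' then
      choose δ in {⌊y(r)⌋ − y(r), ⌈y(r)⌉ − y(r)}
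        that minimizes Ψ_j(y + δ·d_{A_j});
      y := y + δ·d_{A_j};
  foreach v in P do                               /* Repair */
    if y(v) ≤ 0 then b(v) := 1 + ⌊−y(v)/M(v)⌋ else b(v) := 0;
  output y + Σ_v b(v)·T_v;
end
```

Table 1: The procedure $\mathcal R$ to round a flow

## 5 Correctness and Complexity

The main task is to prove that the flow $z$ exists. We use two elementary facts. First, multiplying (1) by arbitrary numbers $\varphi_A$ and summing gives

$$\sum_Ax_A\varphi_A-\sum_rx(r)\sum_Ba(r,B)\varphi_B=k\varphi_S.\tag{2}$$

Second, if $A$ has two rules $r$ and $r'$, then $x\ge1$ gives

$$x_Ap_rp_{r'}=\frac{x(r)x(r')}{x(r)+x(r')}\ge\frac12.\tag{3}$$

**Lemma 2** We have $x=ku_S$, $u_r\le x$ for every $r$, and $h\le2M$.

**Proof.** Apply (2) to each coordinate of the vectors $u_A$. Since $\sum_Ax_Au_A=\sum_rx(r)u_r$, the left side is $\sum_rx(r)\mathbf 1_r=x$. Thus $x=ku_S$.

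In a random tree with root $S$, no path uses $r$ twice. So the expected number of uses of $v$ at or below a use of $r$ is $u_S(r)u_r(v)$, and this is at most $u_S(v)$. Hence $u_r(v)\le x(r)u_r(v)\le x(v)$.

Fix $v$, and let $V_A$ be the variance of the number of uses of $v$ in a random tree with root $A$. Conditioning on the first rule gives

$$V_A=\sum_{r\in P_A}p_r\sum_Ba(r,B)V_B+\Big(\prod_{r\in P_A}p_r\Big)d_A(v)^2 .$$

By (2) and (3), $kV_S\ge\frac12\sum_Ad_A(v)^2=\frac12x(v)h(v)$. The number of uses lies between $0$ and $M(v)$, so $kV_S\le kM(v)u_S(v)=M(v)x(v)$. Hence $h(v)\le2M(v)$. □

**Lemma 3** Let $\lambda\in\mathbb R^P$ be positive, and let $W$ be the maximum of $\lambda\cdot T$ over the count vectors $T$ of derivation trees. Then $\lambda\cdot h\le8k\theta W$.

**Proof.** We first raise the weights so that all trees have the same weight. Let $w_A$ be the largest $\lambda$-weight of a derivation tree with root $A$. Such a tree extends to one with root $S$, so $0<w_A\le w_S=W$. For $r\in P_A$, put

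$$c(r)=w_A-\sum_Ba(r,B)w_B .$$

Then $c\ge\lambda$. By induction from the last nonterminal, $c\cdot u_r=c\cdot u_A=w_A$ for $r\in P_A$. In particular, $c\cdot x=kW$.

Let $f(s)=s\ln(1+s)$, so that $f''(s)\ge1/(1+s)$ for $s\ge0$. For a nonzero vector $u\ge0$, define a smoothed relative entropy by

$$\Phi(u)=\sum_v\frac{c(v)x(v)}{W}\,(c\cdot u)\,f\!\left(\frac{W\,u(v)}{x(v)\,(c\cdot u)}\right)\ \ge 0.$$

The map $(s,\tau)\mapsto\tau f(s/\tau)$ is convex and positively homogeneous. Hence $\Phi$ is subadditive, and

$$\Phi(u_r)\le\Phi(\mathbf 1_r)+\sum_Ba(r,B)\Phi(u_B).\tag{4}$$

Let $A$ have two rules $r$ and $r'$, and fix $v$. Let $s$ and $s'$ be the arguments of $f$ in the $v$-th terms of $\Phi(u_r)$ and $\Phi(u_{r'})$. The argument in $\Phi(u_A)$ is $p_rs+p_{r'}s'$. By Lemma 2, $s$ and $s'$ lie in $[0,W/w_A]$. On this interval, $f''\ge w_A/(2W)$. Therefore

$$p_rf(s)+p_{r'}f(s')-f(p_rs+p_{r'}s')\ge\frac{w_A}{4W}\,p_rp_{r'}(s-s')^2 .$$

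Here $s-s'=Wd_A(v)/(x(v)w_A)$. Multiply by $x_Ac(v)x(v)w_A/W$, sum over $v$, and use (3). We obtain

$$\sum_{r\in P_A}x(r)\Phi(u_r)-x_A\Phi(u_A)\ge\frac18\sum_v\frac{c(v)\,d_A(v)^2}{x(v)} .$$

If $A$ has one rule, both sides are zero. Now sum over $A$, and apply (4) and then (2):

$$\frac{c\cdot h}{8}\le\sum_rx(r)\Phi(\mathbf 1_r)-k\Phi(u_S)\le\sum_rc(r)x(r)\ln\Big(1+\frac{W}{c(r)x(r)}\Big).$$

The numbers $c(r)x(r)/(kW)$ sum to $1$. By concavity of the logarithm, the last sum is at most $kW\ln(1+|P|/k)\le k\theta W$. Since $\lambda\le c$, the lemma follows. □

**Lemma 4** There is a flow $z\ge h$ of value $8k\theta$.

**Proof.** Let $\mathcal C$ be the convex hull of the finitely many vectors $8k\theta T$, where $T$ is the count vector of a derivation tree. Its members are flows of value $8k\theta$. Suppose that $\mathcal C$ is disjoint from $\{z:z\ge h\}$. Strict separation gives $\lambda\ge0$ with $\lambda\cdot h>\max_{z\in\mathcal C}\lambda\cdot z$. After a small perturbation, $\lambda$ is positive. This contradicts Lemma 3. □

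**Lemma 5** The procedure $\mathcal R$ can be implemented in polynomial time, and it outputs an integral flow $\ge1$ of value at most $k(2\theta+3)$.

**Proof.** Since $4K\ge8k\theta$, a multiple of the flow in Lemma 4 shows that $z$ exists. The initial vector $y_0=tx+z/8$ is balanced with value $K$, and rounding preserves this.

Suppose that $y$ is integral on the rules of $A_1,\dots,A_{j-1}$. By (1), the sum of $y$ over the rules of $A_j$ is an integer. So after step $j$, $y$ is also integral on these rules, and later steps do not change them. Hence $y$ is integral after rounding. By the choice of $b$, the output is an integral flow $\ge1$ of value $K+\sum_vb(v)$.

We next bound $\Psi$. We have $y_0(v)^2\ge(tx(v)+h(v)/8)^2\ge t\,x(v)h(v)/2$. The exponent of the $v$-th term of $\Psi_0(y_0)$ is therefore

$$-\frac{2y_0(v)^2}{x(v)h(v)}\le-t\le-\theta.$$

It follows that

$$\Psi_0(y_0)\le\frac{mk}{m+k}\le k-\frac1{2m}.\tag{5}$$

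At step $j$, the candidates for $\delta$ support a distribution with mean $0$. By Hoeffding's lemma, $\mathbb E\,\Psi_j(y+\delta d_{A_j})\le\Psi_{j-1}(y)$. Hence the better candidate does not increase $\Psi$, and $\Psi_{|N|}(y)\le k$ after rounding.

If $h(v)=0$, then $y(v)=y_0(v)>0$ and $b(v)=0$. Otherwise, Lemma 2 and $t\ge\ln2$ give $\eta(v)\ge4t/h(v)\ge1/M(v)$. Since $1+s\le\exp(s)$, we get $b(v)\le\exp(-\eta(v)y(v))$. Thus $\sum_vb(v)\le\Psi_{|N|}(y)\le k$. The value of the output is at most $2k\theta+2+k\le k(2\theta+3)$.

It remains to consider precision. The product of the denominators of the $p_r$ is a common denominator for all the vectors $u_r$, whose entries are at most exponentially large. Each rounding step multiplies a common denominator of $y$ by at most this number. So all vectors and exponents are rationals of polynomial length.

A candidate with an exponent above $m$ can be discarded, since the better candidate has $\Psi_j\le m$. Otherwise we evaluate $\Psi_j$ to within $1/(4m^2)$. The total loss over at most $m$ steps is at most $1/(2m)$, which (5) allows. □

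We now return to arbitrary grammars.

**Theorem 2** For every context-free grammar $G$ with $n$ rules,

$$\kappa^*(G)\le\kappa(G)\le\kappa^*(G)\left(2\ln\Big(1+\frac{2n}{\kappa^*(G)}\Big)+3\right).$$

A cover within the upper bound can be found in deterministic polynomial time. In particular, $\kappa$ can be approximated within the ratio $2\ln n+6$.

**Proof.** Compute a flow $x\ge1$ of value $k=\kappa^*(G)$ by linear programming. Apply Lemma 1(a), Lemma 5 with $m=2n$, and Lemma 1(b). The ratio follows from $1+2n/k\le3n$. □

## 6 Hardness of Approximation

We reduce from label cover. As in the reduction to set cover by Lund and Yannakakis [LY94], we attach to each constraint gadgets whose size is exponential in the desired gap. Our gadgets must also allow a single tree to use all their rules. We call them *locks*.

### 6.1 Locks

Let $k\ge 2$ be a power of two. Put $k_j=(3/4)^jk$, and let $J$ be least with $k_J<1$. Put $D_j=256\cdot2^jk$ for $0\le j<J$, and $D=D_{J-1}$. Since $2\le(4/3)^3$, we have $D\le256k^4$.

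A *code* is a string of $\log_2D$ bits. At *stage* $j$, the codes are divided according to their first $\log_2D_j$ bits into *blocks* numbered $1,\dots,D_j$. A *key* is a pair $(\sigma,\beta)$, where $\sigma\in\{0,1\}$ and $\beta$ is a code.

**Definition 4** The grammar $L_J$ has the single rule $R\to\varepsilon$. Let $j<J$. For a string $\omega$ over $\{+,-\}$, let $I(\omega)$ be the set of positions of $-$. Call $\omega$ *light* if $|I(\omega)|<2k_j$. The grammar $L_j$ has start symbol $R$ and the following rules, restricted to reachable nonterminals:

$$\begin{aligned}
&R\to C_\varepsilon C_\varepsilon,\\
&C_\omega\to B_\omega B_\omega,\qquad B_\omega\to C_{\omega+}\mid C_{\omega-}&&(\omega\text{ light},\ |\omega|<D_j),\\
&C_\omega\to\varepsilon&&(\omega\text{ not light}),\\
&C_\omega\to\textstyle\prod_\chi Z_{\omega,\chi}^{\,D},\qquad Z_{\omega,\chi}\to R_1\mid\dots\mid R_{3D}&&(\omega\text{ light},\ |\omega|=D_j).
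\end{aligned}$$

Here $\chi$ ranges over all maps $I(\omega)\to\{0,1\}$. For each $Z_{\omega,\chi}$, the symbols $R_1,\dots,R_{3D}$ are the start symbols of $3D$ new disjoint copies of $L_{j+1}$, whose rules are included in $L_j$.

The nonterminal $Z_{\omega,\chi}$ *accepts* the key $(\sigma,\beta)$ if the block $i$ of $\beta$ at stage $j$ satisfies $i\in I(\omega)$ and $\chi(i)=\sigma$.

**Definition 5** A *lock* is a copy of $L_0$. Its *key string* for $(\sigma,\beta)$ consists of two occurrences of each of its nonterminals, at any stage, that accepts $(\sigma,\beta)$.

A *supply* $(\rho,g)$ consists of $\rho$ occurrences of the start symbol and $g(\sigma,\beta)$ copies of each key string. It *opens* the lock if there are partial trees, one rooted at each supplied occurrence, that together use all rules of the lock.

**Lemma 6** If $\rho\ge1$ and some code $\beta$ has $g(0,\beta)\ge D$ and $g(1,\beta)\ge D$, then the supply opens the lock.

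**Proof.** We show, by downward induction on $j$, that any copy of $L_j$ in the lock can be covered from one occurrence of its start symbol and the key strings. This is clear for $j=J$.

Let $j<J$, and let $i$ be the block of $\beta$ at stage $j$. Divide the occurrences of each $B_\omega$ equally between its two rules, except when $|\omega|=i-1$. In that case there are four occurrences. Send three to $C_{\omega+}$ and one to $C_{\omega-}$. Then every $C_\omega$ occurs, and every rule of every $B_\omega$ is used.

Let $\omega$ be light with $|\omega|=D_j$. If $i\notin I(\omega)$, then $C_\omega$ occurs three times, which gives $3D$ occurrences of each $Z_{\omega,\chi}$. If $i\in I(\omega)$, then $C_\omega$ occurs once and gives $D$ occurrences. In this case $Z_{\omega,\chi}$ accepts $(\chi(i),\beta)$, so the key strings give at least $2D$ more. In both cases all $3D$ rules of $Z_{\omega,\chi}$ can be used, and the induction hypothesis applies. □

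For a supply and a stage $j$, define

$$g_{j,\sigma}(i)=\frac1D\sum_{\beta\text{ in block }i}g(\sigma,\beta),\qquad Q_j=\sum_{i=1}^{D_j}g_{j,0}(i)\,g_{j,1}(i).$$

**Lemma 7** If $\rho\le k$ and $Q_j\le k_j/4$ for all $j<J$, then the supply does not open the lock.

**Proof.** Suppose that it does. Let $\#A$ be the number of nodes labeled $A$, so that $\#A\ge1$ for every nonterminal of the lock. We find, for each $j\le J$, a copy of $L_j$ whose start symbol satisfies $\#R\le k_j$. For $j=J$, this is a contradiction.

The case $j=0$ is the assumption. Given such a copy with $j<J$, we build $\omega$ letter by letter so that

$$\#C_\omega\le2k_j-|I(\omega)|.\tag{6}$$

This holds for the empty string. Since $\#C_\omega\ge1$, a string satisfying (6) is light. If $|\omega|<D_j$, then $\#C_{\omega+}+\#C_{\omega-}\le2\,\#C_\omega$. These numbers are integers, so either $\#C_{\omega+}\le\#C_\omega$ or $\#C_{\omega-}\le\#C_\omega-1$. Hence one of the two extensions satisfies (6).

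When $|\omega|=D_j$, put $\mu_i=\min(g_{j,0}(i),g_{j,1}(i))$. Choose $\chi$ so that $g_{j,\chi(i)}(i)=\mu_i$ for all $i\in I(\omega)$. We have $2\mu_i-1\le\mu_i^2\le g_{j,0}(i)g_{j,1}(i)$. Together with (6), this gives

$$\frac{\#Z_{\omega,\chi}}{D}\le\#C_\omega+2\sum_{i\in I(\omega)}\mu_i\le2k_j+\sum_{i\in I(\omega)}(2\mu_i-1)\le2k_j+Q_j\le\frac94k_j .$$

So one of the $3D$ rules of $Z_{\omega,\chi}$ is used at most $\frac34k_j=k_{j+1}$ times. Its right side is the start symbol of the required copy of $L_{j+1}$. □

**Lemma 8** A lock and its key strings can be constructed in time $2^{O(k)}$.

**Proof.** In one copy of $L_j$, the number of pairs $(\omega,\chi)$ at stage $j$ is at most

$$\sum_{i<2k_j}\binom{D_j}{i}2^i\le\Big(\frac{3D_j}{k_j}\Big)^{2k_j}=\big(768\,(8/3)^j\big)^{2k_j}.$$

Call the last number $F_j$. There are at most $(D_j+1)F_j$ light strings of length at most $D_j$. Hence $\|L_j\|\le O(DF_j)\cdot\|L_{j+1}\|$. Now

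$$\sum_j\ln F_j=2k\sum_j(3/4)^j\big(\ln768+j\ln(8/3)\big)=O(k),$$

and $J\ln D=O(\log^2k)$. Thus $\|L_0\|=2^{O(k)}$. There are $2D$ key strings, each of length at most $2\|L_0\|$, and the construction takes time polynomial in its output. □

### 6.2 Reduction

An instance of *label cover* has a set of vertices, a set of $q$ labels, and a probability distribution on a set of edges. Each edge $e$ has two distinct ends $e_0,e_1$ and two maps $\pi_{e,0},\pi_{e,1}$ from the labels to a set $\Gamma$. A labeling $\ell$ of the vertices *satisfies* $e$ if $\pi_{e,0}(\ell(e_0))=\pi_{e,1}(\ell(e_1))$. The *value* of the instance is the largest probability, over all labelings, that a random edge is satisfied.

We use the following theorem of Dinur and Steurer [DS14, Corollary 1.4].

> For every constant $b>0$, it is NP-hard to decide whether a label cover instance of size $s$, with at most $s$ labels, has value $1$ or value at most $(\log s)^{-b}$.

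Their constraints are partial projections. They take the above form when $\Gamma$ is the set of labels together with one dummy element, to which undefined values are sent.

Take $b=5$, and let $k$ be the least power of two with $k\ge\log_2s$. Then $D=O(\log^4s)$. For large $s$, the value of the instance is therefore either $1$ or at most $1/D$.

We turn labels into codes by universal hashing [CW79]. Identify $\Gamma$ with a subset of the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge\max(D,|\Gamma|)$. For $\alpha\in\mathbb F$, let $H_\alpha(\gamma)$ consist of the first $\log_2D$ bits of $\alpha\gamma$ in a fixed basis. If $\gamma\ne\gamma'$ and $\alpha$ is uniform, then $\alpha(\gamma-\gamma')$ is uniform. So $H_\alpha(\gamma)$ and $H_\alpha(\gamma')$ lie in the same block at stage $j$ with probability $1/D_j$.

We now define a grammar $G$. It has a nonterminal $X_u$ for each vertex $u$, and a nonterminal $Y_{e,\alpha,\sigma,\beta}$ for each edge $e$, each $\alpha\in\mathbb F$ and each key $(\sigma,\beta)$. It also has a separate lock for each tuple $(e,\alpha,t_0,t_1)$ with $1\le t_0,t_1\le q$. The rules outside the locks are as follows.

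1. $S$ has one rule. Its right side contains each $X_u$ exactly $q(D+1)$ times, each $Y_{e,\alpha,\sigma,\beta}$ exactly $q$ times, and the start symbol of each lock once.

2. $X_u$ has one rule for each label $l$. For each $(e,\alpha,\sigma)$ with $e_\sigma=u$, the right side contains one occurrence of $Y_{e,\alpha,\sigma,\beta}$, where $\beta=H_\alpha(\pi_{e,\sigma}(l))$.

3. $Y_{e,\alpha,\sigma,\beta}$ has $q$ rules. The right side of the $t$-th rule is the concatenation of the key strings for $(\sigma,\beta)$ of all locks $(e,\alpha,t_0,t_1)$ with $t_\sigma=t$.

The grammar $G$ is acyclic and has no useless nonterminal. By Lemma 8, it can be constructed in time polynomial in $s$.

**Lemma 9** If some labeling satisfies every edge, then $\kappa(G)=1$.

**Proof.** Let $\ell$ be such a labeling. Use each rule of $X_u$ once, and use the rule for $\ell(u)$ at the remaining $qD$ occurrences. Divide the occurrences of each $Y_{e,\alpha,\sigma,\beta}$ as equally as possible among its $q$ rules. Each of these rules is then used at least once.

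Fix $e$ and $\alpha$. The code $\beta=H_\alpha(\pi_{e,\sigma}(\ell(e_\sigma)))$ is the same for $\sigma=0$ and $\sigma=1$. Both $Y_{e,\alpha,0,\beta}$ and $Y_{e,\alpha,1,\beta}$ occur at least $qD$ times, so each of their rules is used at least $D$ times. By Lemma 6, every lock $(e,\alpha,t_0,t_1)$ opens. □

**Lemma 10** If the value of the instance is at most $1/D$, then $\kappa(G)>k$.

**Proof.** Take any $k$ derivation trees. In them, each $X_u$ occurs $kq(D+1)$ times. Label the vertices independently at random, giving $u$ the label of the rule used at a uniformly chosen occurrence of $X_u$. Some edge $e$ is satisfied with probability at most $1/D$. Fix this edge.

For a given $\alpha$ and stage $j$, let $m_\sigma(i)$ be the probability that $H_\alpha(\pi_{e,\sigma}(\ell(e_\sigma)))$ lies in block $i$ under the random labeling $\ell$. Then $\sum_im_0(i)m_1(i)$ is the probability that the two codes lie in the same block. For uniform $\alpha$,

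$$\mathbb E_\alpha\sum_im_0(i)m_1(i)\le\frac1D+\frac1{D_j}\le\frac2{D_j}.$$

The supply of the lock $(e,\alpha,t_0,t_1)$ has $\rho=k$, and $g(\sigma,\beta)$ is the number of uses of the $t_\sigma$-th rule of $Y_{e,\alpha,\sigma,\beta}$. Summed over the codes $\beta$ in block $i$, these nonterminals occur $kq(D+1)m_\sigma(i)+kqD/D_j$ times. For uniform $t_\sigma$, division by $qD$ gives

$$\mathbb E_{t_\sigma}\,g_{j,\sigma}(i)\le k\Big(2m_\sigma(i)+\frac1{D_j}\Big).$$

Choose $\alpha$, $t_0$ and $t_1$ independently and uniformly. For fixed $\alpha$, the number $g_{j,\sigma}(i)$ depends only on $t_\sigma$. Hence

$$\mathbb E\,Q_j\le k^2\Big(4\,\mathbb E_\alpha\sum_im_0(i)m_1(i)+\frac5{D_j}\Big)\le\frac{13k^2}{D_j},$$

and therefore

$$\mathbb E\sum_{j<J}\frac{Q_j}{k_j}\le\frac{13}{256}\sum_{j\ge0}\Big(\frac23\Big)^j=\frac{39}{256}<\frac14 .$$

So some lock has $Q_j\le k_j/4$ for all $j<J$. By Lemma 7, one of its rules is not used. □

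**Theorem 3** There is a constant $c>0$ for which it is NP-hard to distinguish the following two cases, given a reduced backwards-deterministic parenthesis grammar $G$ with a finite language.

1. $G$ has a characteristic example.
2. Every context-free grammar $G'$ with $L(G')=L(G)$ satisfies $\kappa(G')\ge1+c\ln\|G\|$.

Moreover, deciding whether a context-free grammar is complete is NP-complete.

**Proof.** Apply Proposition 1 to the grammar constructed above. The resulting grammar has size polynomial in $s$, while $k\ge\log_2s$. The first claim follows from Lemmas 9 and 10, and it implies that deciding completeness is NP-hard.

If a grammar is complete, it has an integral flow $\ge1$ of value $1$. By Lemma 1(a), so does $G^\circ$. Since $G^\circ$ is acyclic, the entries of this flow have polynomial length. By Lemma 1(b), a single partial tree of polynomial size uses all rules. This tree is a certificate of completeness. □

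## 7 Concluding Remarks

We have shown that a linear program determines the least number of characteristic examples up to a factor $O(\ln(1+n/\kappa^*))$, and that this factor cannot be improved. A teacher who knows the grammar can choose, in polynomial time, a set of examples within a logarithmic factor of the minimum. Unless P = NP, no polynomial-time teacher achieves a smaller order of ratio, even when a single example is known to exist.

We have not determined the best constant in front of $\ln n$. Our upper bound gives $2$, while the constant in Theorem 3 is small. We have also counted the examples without regard to their lengths. Since the running time in [Sak95] depends on both quantities, it would be useful to know how the least number grows when a bound is imposed on the length of each example.

## References

[Ang81] Angluin, D. *A note on the number of queries needed to identify regular languages.* Information and Control, 51:76–87, 1981.

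[BLR25] Bamas, É., Li, S. & Rohwedder, L. *Randomized rounding over dynamic programs.* arXiv:2511.03490, 2025.

[BM07] Besombes, J. & Marion, J.-Y. *Learning tree languages from positive examples and membership queries.* Theoretical Computer Science, 382:183–197, 2007.

[CW79] Carter, J.L. & Wegman, M.N. *Universal classes of hash functions.* Journal of Computer and System Sciences, 18:143–154, 1979.

[DHK13] Dreyfus, A., Héam, P.-C. & Kouchnarenko, O. *Random grammar-based testing for covering all non-terminals.* arXiv:1311.6606, 2013.

[DS14] Dinur, I. & Steurer, D. *Analytical approach to parallel repetition.* In Proceedings of the 46th ACM Symposium on Theory of Computing, 2014. Numbering as in arXiv:1305.1979.

[Esp97] Esparza, J. *Petri nets, commutative context-free grammars, and basic parallel processes.* Fundamenta Informaticae, 31:13–25, 1997.

[Hoe63] Hoeffding, W. *Probability inequalities for sums of bounded random variables.* Journal of the American Statistical Association, 58:13–30, 1963.

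[HP08] Hennessy, M. & Power, J.F. *Analysing the effectiveness of rule-coverage as a reduction criterion for test suites of grammar-based software.* Empirical Software Engineering, 13:343–368, 2008.

[LY94] Lund, C. & Yannakakis, M. *On the hardness of approximating minimization problems.* Journal of the ACM, 41:960–981, 1994.

[McN67] McNaughton, R. *Parenthesis grammars.* Journal of the ACM, 14:490–500, 1967.

[NH79] Ntafos, S.C. & Hakimi, S.L. *On path cover problems in digraphs and applications to program testing.* IEEE Transactions on Software Engineering, 5:520–529, 1979.

[Pur72] Purdom, P. *A sentence generator for testing parsers.* BIT, 12:366–375, 1972.

[Rag88] Raghavan, P. *Probabilistic construction of deterministic algorithms: approximating packing integer programs.* Journal of Computer and System Sciences, 37:130–143, 1988.

[Sak95] Sakamoto, H. *Language learning with characteristic examples and membership queries.* Technical Report RIFIS-TR-CS-108, Kyushu University, 1995.

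[Sri01] Srinivasan, A. *New approaches to covering and packing problems.* In Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms, 2001.

[TTW00] Tajima, Y., Tomita, E. & Wakatsuki, M. *Polynomial time learnability of simple deterministic languages from MAT and a representative sample.* IEICE Transactions on Information and Systems, E83-D:757–765, 2000.
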